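# The Phillips–Rosen Test Extends to an Exact Method for Linearly Constrained Separable Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Rosen showed that a vertex of a polytope is a global minimizer of a separable concave function if it is optimal for every cost row in a box of secant slopes. When this test fails, their algorithm falls back on subdivision. We show that subdivision is not needed. The condition extends to any finite set of vertices, each tested against its own box, and a set that passes contains a global minimizer. In particular, a global minimizer can be reached from every feasible basis by simplex pivots on indices that fail the test, provided the boxes are enlarged at degenerate bases. This gives a finite exact algorithm without branching or cuts. It solves a number of linear programs proportional to the dimension times the number of bases stored, which may be exponential. On an explicit family at most two bases are stored, while vertex ranking and rectangular branch and bound with secant bounds need exponentially many steps, even when the latter uses the original test.

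**Key words.** Global minimization, sufficient conditions, secant slopes, simplex method.

## 1. Introduction

This paper concerns certificates of global optimality for the problem

$$\operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\sum_{i=1}^n\varphi_i(x_i)+d^ty, \tag{GP}$$

where $\Omega=\{(x,y):A_1x+A_2y\le b,\ x\ge0,\ y\ge0\}$ is nonempty and bounded, $x\in\mathbf R^n$, and $y\in\mathbf R^p$. A rectangle $R=\prod_i[\alpha_i,\beta_i]$, with $\alpha_i<\beta_i$, is given which contains $x$ for every feasible $(x,y)$. Each $\varphi_i$ is real valued and concave on $[\alpha_i,\beta_i]$. No smoothness is assumed unless stated, so fixed charges and square roots are allowed. The problem is NP-hard, and its minimum value $\psi^*$ is attained at a vertex.

Phillips and Rosen (1993) attached to a vertex the slopes of the secants that join each of its coordinates to the two ends of that coordinate's interval. These slopes span a box of cost rows. They proved that a vertex which is optimal for every row of the box solves (GP), and that at a nondegenerate vertex this can be read from the simplex tableau.

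A failed test also carries information, since it names the nonbasic indices whose reduced cost is negative for some row of the box. Suppose that one pivots on these indices, tests each new vertex against its own box, and continues until nothing new appears. *Must a global minimizer have been met?* The pivots may increase $\psi$, the box changes at every step, no lower bound is computed, and almost all local minimizers may go unseen. Nevertheless the answer is yes. The reason is that there is a concave function whose only stationary points are global minimizers of $\psi$. This function is unknown, but its gradient at each vertex lies in the known box of that vertex.

The closest earlier results concern a single point. Illés and Nagy (2005) obtained a criterion similar to that of Phillips and Rosen from sensitivity analysis. Hladík (2012) showed that optimality for a whole box of cost rows is co-NP-complete to decide if degeneracy is allowed. The necessary and sufficient conditions discussed by Dür, Horst, and Locatelli (1998) require a continuum of checks. We know of no earlier extension of the secant test to several vertices.

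The usual exact methods proceed differently. They subdivide $R$ (Falk and Soland 1969; Shectman and Sahinidis 1998), rank vertices by a linear underestimator (Murty 1968; Cabot and Francis 1970), or enumerate the vertices that are optimal for some row in a fixed set (Kelner and Nikolova 2007; for a box of rows see Steuer 1981). Like the algorithm below, polyhedral annexation (Horst and Tuy 1996) accumulates points, but it works with the facets of their convex hull.

Two ideas are borrowed from game theory. The auxiliary function is the average cost potential of Beckmann, McGuire, and Winsten (1956) and Rosenthal (1973), with its origin moved to the unknown minimizer. The sets used as certificates resemble the sets closed under best replies of Basu and Weibull (1991). Secant slopes toward a fixed origin also drive the slope scaling heuristic of Kim and Pardalos (1999).

Section 2 proves the new conditions. Section 3 turns them into an algorithm, and Section 4 gives a lower bound for use before termination. Section 5 contains two small examples. Section 6 proves an exponential separation from subdivision, ranking, and enumeration.

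## 2. Sufficient Conditions

Write $u=(x,y)$, so that $u_i=x_i$ for $i\le n$. For a cost row $c\in\mathbf R^n$ let $L_c(u)=c^tx+d^ty$, and let LP($c$) be the problem of minimizing $L_c$ over $\Omega$. For $s\ne t$ put

$$\varphi_i[s,t]=\frac{\varphi_i(t)-\varphi_i(s)}{t-s}.$$

By concavity this is nonincreasing in each argument. Let $\varphi_i[\alpha_i,\alpha_i]$ and $\varphi_i[\beta_i,\beta_i]$ be the one-sided derivatives at the two ends, which may be $+\infty$ and $-\infty$ respectively. The *secant box* of a point $u\in R\times\mathbf R^p$ is

$$C(u)=\{c\in\mathbf R^n:\ \varphi_i[u_i,\beta_i]\le c_i\le\varphi_i[u_i,\alpha_i],\ i=1,\dots,n\}.$$

Its $i$th side contains $\varphi_i[u_i,t]$ for every $t\neq u_i$ in $[\alpha_i,\beta_i]$. Every secant box contains the row $c^0$ with $c^0_i=\varphi_i[\alpha_i,\beta_i]$, which is the cost row of the usual linear underestimator over $R$.

For a finite set $S$ and $u\in S$, keep only the rows for which $u$ is a best point of $S$:

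$$C_S(u)=\{c\in C(u):\ L_c(u)\le L_c(v)\text{ for all }v\in S\}.$$

Call a nonempty finite set $S\subset\Omega$ *saturated* if every $u\in S$ solves LP($c$) for every $c\in C_S(u)$.

For $S=\{u\}$ this is the condition in Theorem 1 of Phillips and Rosen. They use only the slope $c_i^0$ when $u_i$ is an end of its interval. For one point this makes no difference, because $x_i$ can then move only inward, and $c_i^0$ is the worst slope for such a move.

The basic tool is a mean value theorem for finite sets.

THEOREM 1. *Let $S\subset R\times\mathbf R^p$ be finite and nonempty, and let $z\in R\times\mathbf R^p$. Then there are $u\in S$ and $c\in C_S(u)$ such that*

$$\psi(z)-\psi(u)=L_c(z)-L_c(u).$$

*Proof.* Fix $i\le n$ and let $T_i=\{v_i:v\in S\}$. For $t\in T_i$ with $t\ne z_i$, put $\sigma_i(t)=\varphi_i[t,z_i]$. If $z_i\in T_i$, put $\sigma_i(z_i)=\varphi_i[t',z_i]$, where $t'$ is a point of $(T_i\cup\{\alpha_i,\beta_i\})\setminus\{z_i\}$ nearest to $z_i$. No point of $T_i$ lies strictly between $z_i$ and $t'$, so $\sigma_i$ is nonincreasing on $T_i$. Each $\sigma_i(t)$ is the slope of a secant with one end at $t$. Hence, for all $t\in T_i$,

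$$\varphi_i[t,\beta_i]\le\sigma_i(t)\le\varphi_i[t,\alpha_i],\qquad \sigma_i(t)(z_i-t)=\varphi_i(z_i)-\varphi_i(t). \tag{1}$$

Extend $\sigma_i$ to a continuous nonincreasing function on $\mathbf R$, and define

$$\Phi(x,y)=\sum_{i=1}^n\int_{z_i}^{x_i}\sigma_i(t)\,dt+d^ty.$$

This function is concave and differentiable. Let $u$ minimize $\Phi$ over $S$ and put $c_i=\sigma_i(u_i)$, so that $\nabla\Phi(u)=(c,d)$. By (1), $c\in C(u)$ and the required identity holds. Finally, for $v\in S$, concavity gives

$$0\le\Phi(v)-\Phi(u)\le L_c(v)-L_c(u).$$

Thus $c\in C_S(u)$. □

THEOREM 2. *Every saturated set contains a global minimizer of* (GP). *A vertex is a global minimizer if and only if it has the least value of $\psi$ in some saturated set.*

*Proof.* Let $S$ be saturated, and apply Theorem 1 with $z$ a global minimizer. The resulting point $u$ solves LP($c$), so $\psi^*-\psi(u)=L_c(z)-L_c(u)\ge0$. This proves the first statement and the "if" part of the second. For the converse, the set of all vertices is saturated. □

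The proof of the first statement does not use convexity of $\Omega$. It therefore applies also to problems with integer variables, with LP($c$) read as the corresponding integer program.

Saturation can be checked locally. Add slack variables to the constraints. For a feasible basis $B$, let $u(B)$ be its vertex. For each of the $n+p$ indices $j\notin B$, let $e^{B,j}$ be the change in $(x,y)$ per unit increase of variable $j$, so that its reduced cost is $L_c(e^{B,j})$. Let $B^j$ be the basis obtained when $j$ enters, with ties in the ratio test broken by least index. This basis exists because $\Omega$ is bounded. Define

$$g(B,j)=\inf_{c\in C(u(B))}L_c(e^{B,j}),\qquad g_S(B,j)=\inf_{c\in C_S(u(B))}L_c(e^{B,j}),$$

where an empty infimum is $+\infty$. Clearly $g\le g_S$.

The number $g_S(B,j)$ is the value of a linear program in $n$ variables, with simple bounds and $|S|-1$ other constraints. The number $g(B,j)$ is found by inspecting signs. At a nondegenerate basis each $e^{B,j}$ is a feasible direction, so $g(B,j)$ is finite and is exactly the quantity tested in Theorem 2 of Phillips and Rosen. At a degenerate basis it may be smaller than their quantity.

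THEOREM 3. *Let $\mathcal B$ be a nonempty set of feasible bases, and let $S=\{u(B):B\in\mathcal B\}$. Suppose that*

$$B^j\in\mathcal B\quad\text{whenever }B\in\mathcal B,\ j\notin B,\text{ and }g_S(B,j)<0. \tag{2}$$

*Then $S$ is saturated. If all bases in $\mathcal B$ are nondegenerate, the converse holds as well.*

*Proof.* Let $B\in\mathcal B$, $u=u(B)$, and $c\in C_S(u)$. Suppose that $u$ does not solve LP($c$). Run the simplex method for LP($c$) from $B$, choosing the entering and leaving variables by least index. This rule ends at an optimal basis (Bland 1977), so some pivot is the first to leave $u$.

Up to and including that pivot, each entering index has negative reduced cost for $c$ at a basis whose vertex is $u$. Its value of $g_S$ is therefore negative. By (2) and induction, all the resulting bases belong to $\mathcal B$. The vertex $v$ reached on leaving $u$ thus lies in $S$ and satisfies $L_c(v)<L_c(u)$. This contradicts $c\in C_S(u)$.

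Conversely, a nondegenerate basis whose vertex is optimal has nonnegative reduced costs. So if $S$ is saturated and the bases are nondegenerate, no $g_S(B,j)$ is negative. □

We can now answer the question of Section 1. Let $G$ be the directed graph on the feasible bases which has an arc from $B$ to $B^j$ whenever $g(B,j)<0$.

THEOREM 4. (i) *From every feasible basis $B$, a directed path in $G$ leads to a basis whose vertex is a global minimizer. Hence $u(B)$ is a global minimizer if and only if no basis reachable from $B$ has a smaller value of $\psi$.*

(ii) *Suppose that only one feasible basis $B^0$ has nonnegative reduced costs for $c^0$. Then every nonempty set of bases with no outgoing arc contains all bases reachable from $B^0$.*

*Proof.* Since $g\le g_S$, the set of bases reachable from $B$ satisfies (2). Theorems 3 and 2 give (i). Since $c^0$ lies in every secant box, every pivot of the least index rule for LP($c^0$) is an arc of $G$. Thus $B^0$ is reachable from every feasible basis, which gives (ii). □

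Under the hypothesis of (ii), $G$ has exactly one terminal strongly connected component, and it contains both $B^0$ and a global minimizer. For nondegenerate $B^0$, the original test passes precisely when this component is a single basis.

A rule that sees only a vertex and an edge direction cannot omit any of these arcs at a vertex interior to $R$, provided $d\ne0$. To see this, let the $x$ part of $u$ be interior to $R$, and let the direction $e$ have negative cost for some row of $C(u)$. Put $\xi_i=\beta_i$ if $e_i\ge0$ and $\xi_i=\alpha_i$ otherwise. The row $c_i=\varphi_i[u_i,\xi_i]$ minimizes the cost of $e$ over $C(u)$, so $L_c(e)<0$.

For small $\varepsilon>0$, each $f_i=\xi_i-u_i-\varepsilon e_i$ has the sign of $\xi_i-u_i$. Choose the $y$ part of $f$ so that $L_c(f)=0$. Then $c$ also minimizes the cost of $f$ over $C(u)$, so $f$ passes the test. However,

$$\psi(u+\varepsilon e+f)=\psi(u)+\varepsilon L_c(e)<\psi(u).$$

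On the parallelogram spanned at $u$ by $\varepsilon e$ and $f$, translated in $y$ if necessary, a rule that omits $e$ stops at a point that is not a global minimizer.

The same idea gives information when "every row" in the original condition is replaced by "some row". Let $K$ be the set of points $u\in\Omega$ that solve LP($c$) for at least one $c\in C(u)$. The solutions of LP($c^0$) form a convex subset of $K$. Let $K^0$ be the connected component of $K$ containing them.

THEOREM 5. *Suppose that each $\varphi_i$ is continuously differentiable on $[\alpha_i,\beta_i]$. Then $K$ contains every local minimizer, and $K^0$ contains a global minimizer.*

*Proof.* With $\varphi_i[t,t]=\varphi_i'(t)$, the divided differences are continuous. A local minimizer $u$ solves LP($c$) for $c_i=\varphi_i'(u_i)$, and this row lies in $C(u)$. This proves the first claim.

Let $z$ be a global minimizer. For $0\le\theta\le1$ and $u\in\Omega$, define $c(\theta,u)\in C(u)$ by

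$$c_i(\theta,u)=(1-\theta)c_i^0+\theta\,\varphi_i[u_i,z_i].$$

Let $H(\theta,u)$ be the point of $\Omega$ nearest to $u-(c(\theta,u),d)$. Then $H$ is continuous, and $H(\theta,u)=u$ exactly when $u$ solves LP($c(\theta,u)$).

A theorem of Browder (1960; see also Mas-Colell 1974) states that if $\Omega$ is a nonempty compact convex subset of Euclidean space and $H:[0,1]\times\Omega\to\Omega$ is continuous, then $\{(\theta,u):H(\theta,u)=u\}$ has a connected subset meeting both $\theta=0$ and $\theta=1$. The projection of this subset to $\Omega$ is connected, lies in $K$, and contains a solution of LP($c^0$). It therefore lies in $K^0$. It also contains a point $u$ which solves LP($c$) for $c=c(1,u)$. For this point, $\psi^*-\psi(u)=L_c(z)-L_c(u)\ge0$. □

## 3. Algorithm

The algorithm enlarges a set of bases until (2) holds. It keeps a list $W$ of pairs $(B,j)$ that have not yet been cleared. There are two rules for choosing a new basis. The *pivot rule* moves to an adjacent basis. The *jump rule* solves a linear program with the offending row, as in step 6 of Phillips and Rosen. Unlike that step, the algorithm keeps every vertex it finds, good or bad, and uses it to cut down the boxes of the others.

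**SecantSearch:**

1. Solve LP($c^0$) to get an optimal basis $B^0$. Set $\mathcal B:=\{B^0\}$, $S:=\{u(B^0)\}$, and $W:=\{(B^0,j):j\notin B^0\}$.
2. If $W$ is empty, return a point of $S$ with the least value of $\psi$.
3. Choose $(B,j)\in W$. If $B^j\in\mathcal B$ or $g_S(B,j)\ge0$, delete $(B,j)$ from $W$ and go to step (2).
4. Take $c\in C_S(u(B))$ with $L_c(e^{B,j})<0$, as supplied by the computation of $g_S(B,j)$. Call **NextBasis**($B,j,c,B'$).
5. Add $B'$ to $\mathcal B$, add $u(B')$ to $S$, and add all pairs $(B',k)$ with $k\notin B'$ to $W$. Go to step (2).

End **SecantSearch.**

Procedure **NextBasis**($B,j,c,B'$):

1. If the pivot rule is in use, or if $u(B^j)=u(B)$, return $B':=B^j$.
2. Otherwise solve LP($c$) and return an optimal basis $B'$.

End **NextBasis.**

Let $D$ be the box of all rows with $\varphi_i[\beta_i,\beta_i]\le c_i\le\varphi_i[\alpha_i,\alpha_i]$ for each $i$. For continuously differentiable functions, $D$ is the set of gradients of $\sum_i\varphi_i$ on $R$.

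THEOREM 6. *With either rule, and whether or not $\Omega$ is degenerate,* **SecantSearch** *stops and returns a global minimizer. If it stores $N$ bases, it solves at most $(n+p+2)N$ linear programs. With the pivot rule, every stored basis is reachable from $B^0$ in $G$. With the jump rule, every stored vertex solves* LP($c$) *for some $c\in D$.*

*Proof.* Each basis added in step (5) is new. For $B'=B^j$ this was checked in step (3). Otherwise,

$$L_c(u(B'))\le L_c(u(B^j))<L_c(u(B))\le L_c(v)\quad\text{for all }v\in S,$$

so $u(B')\notin S$. There are finitely many bases, so the algorithm stops.

As $S$ grows, $g_S(B,j)$ cannot decrease. A deleted pair therefore satisfies (2) from then on, and Theorems 3 and 2 show that the returned point is a global minimizer.

Step (3) deletes a pair $(n+p)N$ times and leads to step (4) $N-1$ times. Each execution of step (1), step (3), or **NextBasis** solves at most one linear program. This gives the count. The last two statements follow from $g\le g_S$ and from $c^0\in C(u)\subset D$. □

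If the derivatives at the ends of the intervals are unknown, they may be replaced by $\pm\infty$, since enlarging the boxes preserves Theorem 1. The algorithm then evaluates $\varphi_i$ only at $\alpha_i$, at $\beta_i$, and at the coordinates of stored vertices.

## 4. Error Bounds

The algorithm needs no lower bound, but one is useful if it is to be stopped at a tolerance. Let $s_j(z)\ge0$ be the value of variable $j$, original or slack, at $z\in\Omega$.

THEOREM 7. *Let $\mathcal B$ be a nonempty set of nondegenerate feasible bases with vertex set $S$. Put*

$$\Gamma_S=\min_B\Big\{\psi(u(B))+\min_{z\in\Omega}\sum_{j\notin B}g_S(B,j)\,s_j(z)\Big\},$$

*where $B$ ranges over the bases in $\mathcal B$ with $C_S(u(B))\ne\emptyset$. Then $\Gamma_S\le\psi^*$, with equality if $S$ is saturated.*

*Proof.* For the bases in question, $-\infty<g\le g_S<+\infty$. Apply Theorem 1 to a global minimizer $z$, and let $B$ be the basis of the resulting point $u$. Since $z-u=\sum_{j\notin B}s_j(z)e^{B,j}$,

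$$\psi^*=\psi(u)+\sum_{j\notin B}L_c(e^{B,j})\,s_j(z)\ge\psi(u)+\sum_{j\notin B}g_S(B,j)\,s_j(z)\ge\Gamma_S.$$

If $S$ is saturated, then every $g_S(B,j)$ is nonnegative, as in Theorem 3. Each term in the definition of $\Gamma_S$ is then at least $\psi(u(B))\ge\psi^*$. □

Once the numbers $g_S(B,j)$ are known, this bound costs one linear program per stored basis.

## 5. Examples

Consider first the example of Phillips and Rosen. Here $\psi=-x_1^2-4x_2^2$, the polygon $\Omega$ has vertices $(0,1)$, $(4,0)$, $(8,2)$, $(7,3)$, $(2,4)$, and $R=[0,8]\times[0,4]$. The solution of LP($c^0$) is $(7,3)$, with $\psi=-85$ and secant box $[-15,-7]\times[-28,-12]$. Its edge directions are $(-5/4,1/4)$ and $(1/4,-1/4)$, for which $g=7/4$ and $g=-3/4$.

Thus the original test fails here, although it is reported there as passing. Indeed, the row $(-15,-12)$ gives $-144$ at $(8,2)$ and $-141$ at $(7,3)$. At this stage Theorem 7 gives the lower bound $-88$, compared with $-104$ from the linear underestimator.

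The failing pivot leads to $(8,2)$, with $\psi=-80$ and secant box $[-16,-8]\times[-24,-8]$. Its other edge, in the direction $(-4,-2)$, has cost at least $48$ for every row of this box. Hence $\{(7,3),(8,2)\}$ is saturated and $\psi^*=-85$. The local minimizer $(2,4)$ is never visited.

The second example shows that it is not enough to collect the solutions for the corner rows of the boxes, which are the rows of the original multiple-cost-row linear program. Let $\psi=y-(x-4)^2$ and $R=[0,8]$, and let $\Omega$ have vertices

$$(0,40),\quad(4,1),\quad(5,3/2),\quad(6,5),\quad(8,40).$$

The solution of LP($c^0$) is $(4,1)$, with box $[-4,4]$, and the two corner rows yield $(6,5)$ and $(4,1)$. The box of $(6,5)$ is $[-6,2]$, and its corner rows yield the same two vertices. Both have $\psi=1$, while $\psi^*=1/2$. For this pair $S$, however, $C_S((4,1))=[-2,4]$, and the new end row $-2$ yields the global minimizer $(5,3/2)$.

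## 6. Comparison with Other Methods

Passing from one vertex to two can already save an exponential amount of work. Consider the problem

$$\begin{aligned}\text{minimize}\quad&\sum_{i=1}^n\big(2x_i(4-x_i)+7y_i\big)\\ \text{subject to}\quad&1\le y_0\le3,\quad 0\le x_i\le4,\quad 1+|x_i-y_0|\le y_i\le5\quad(i=1,\dots,n),\end{aligned}\tag{EP}$$

with $R=[0,4]^n$ and each absolute value written as two inequalities.

For a rectangle $Q\subset R$ and $t\in Q$, let $\Gamma_{Q,t}(x)$ be the sum of the piecewise linear functions which interpolate each $\varphi_i$ at $t_i$ and at the two ends of the $i$th side of $Q$. Call $Q$ *$\varepsilon$-fathomable* if, for some $t\in Q$,

$$\Gamma_{Q,t}(x)+d^ty\ge\psi^*-\varepsilon\quad\text{for all feasible }(x,y)\text{ with }x\in Q.$$

A rectangle discarded by a secant bound with tolerance $\varepsilon$ has this property. So does a slab removed by bound tightening with a secant underestimator, and so does a rectangle on which the Phillips–Rosen test passes. Any method built from these operations must therefore cover $R$ by $\varepsilon$-fathomable rectangles, however it branches.

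THEOREM 8. *Problem* (EP) *has $\psi^*=13n$ and the following properties.*

(i) *With either rule,* **SecantSearch** *stores at most two bases and solves at most $4n+6$ linear programs.*

(ii) *At least $2^n$ vertices are strict local minimizers, each being the unique solution of* LP($c$) *for some $c\in D$. At least $2^{n-1}$ of them have a linear underestimate below $\psi^*$, and so must be listed by vertex ranking.*

(iii) *If $\varepsilon\le n$, every cover of $R$ by $\varepsilon$-fathomable rectangles has at least $2^{n/10}$ members.*

*Proof.* (i) Let $E$ be the segment on which $x_i=y_0$ and $y_i=1$ for all $i\ge1$. Let $u^-$ and $u^+$ be its ends, at $y_0=1$ and $y_0=3$. Both are nondegenerate vertices with $\psi=13n$. Since $\varphi_i[s,t]=8-2(s+t)$,

$$c^0=0,\qquad C(u^-)=[-2,6]^n,\qquad C(u^+)=[-6,2]^n.$$

If $|c_i|\le6$, replacing $(x_i,y_i)$ by $(y_0,1)$ lowers $L_c$ by at least $7(y_i-1)-6|x_i-y_0|\ge y_i-1$. So for every row in these two boxes, all solutions of LP($c$) lie in $E$.

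The edges at $u^\pm$ other than $E$ move one pair $(x_i,y_i)$ in a direction $(1,1)$ or $(-1,1)$. They have positive cost for all these rows. Hence neither rule stores any vertex except $u^-$ and $u^+$. Theorem 6, with $p=n+1$, gives the count and shows that $\psi^*=13n$.

(ii) For $I\subset\{1,\dots,n\}$, take the vertex with $y_0=3$, with $(x_i,y_i)=(4,2)$ for $i\in I$, and with $(x_i,y_i)=(3,1)$ otherwise. Its gradient row has $c_i=-8$ on $I$ and $c_i=-4$ off $I$. A feasible displacement has $\delta y_0\le0$ and satisfies

$$-8\,\delta x_i+7\,\delta y_i\ge|\delta x_i|+7|\delta y_0|\qquad(i\in I),$$

$$-4\,\delta x_i+7\,\delta y_i\ge3|\delta x_i-\delta y_0|+4|\delta y_0|\qquad(i\notin I).$$

The sum of the left sides is therefore positive unless the displacement is zero. So the vertex is the unique solution for its gradient row, and, since $\Omega$ is a polytope, it is a strict local minimizer. Its linear underestimate is $7n+7|I|$, which is below $13n$ whenever $|I|\le n/2$.

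(iii) Let $Q$ be $\varepsilon$-fathomable with point $t$, and suppose that it contains a corner $\xi$ of $R$. Let $J$ be the set of coordinates in which the side of $Q$ is all of $[0,4]$. Then $Q$ contains at most $2^{|J|}$ corners of $R$.

Form two feasible points, one with $y_0=1$ and one with $y_0=3$. In each, set $x_i=y_0$ for $i\in J$, set $x_i=\xi_i$ for $i\notin J$, and set $y_i=1+|x_i-y_0|$. Both points have $x\in Q$. Add the two values of $\Gamma_{Q,t}(x)+d^ty$.

An index $i\notin J$ contributes at most $7(2+4)=42$, because $\varphi_i(\xi_i)=0$. For $i\in J$ the interpolant is

$$\min\{2(4-t_i)x_i,\ 2t_i(4-x_i)\}.$$

Its values at $1$ and $3$ sum to at most $2(4-t_i)+2t_i=8$, so this index contributes at most $8+14=22$. Therefore

$$22|J|+42(n-|J|)\ge2(13n-\varepsilon)\ge24n,$$

which gives $|J|\le9n/10$. All $2^n$ corners must be covered, so at least $2^{n/10}$ rectangles are needed. □

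This family also illustrates Theorem 5. At points near $E$ every row of the secant box has $|c_i|<7$ for all $i$, so such points belong to $K$ only if they lie in $E$. Hence $K^0=E$, and all local minimizers other than $u^\pm$ lie in other components of $K$.

Part (iii) concerns bounds built from secants, and says nothing about semidefinite or other lifted relaxations. Nor is **SecantSearch** claimed to be faster on every problem. It may store exponentially many bases, and it has not been tested computationally. Under the hypothesis of Theorem 4(ii), the pivot rule stays inside the smallest nonempty set of bases with no outgoing arc in $G$. A saturated set may be smaller than this, and we leave open whether one of nearly minimum size can be found efficiently.
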